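# A 6.44-APPROXIMATION ALGORITHM FOR THE METRIC TIME-DEPENDENT TRAVELING SALESMAN PROBLEM WITH WEIGHTS OF BOUNDED WIDTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the time-dependent traveling salesman problem, the length of the $i$th step of a tour in a metric space is multiplied by a given weight $w_i\ge0$. The minimum latency problem is the case $w_i=n-i$, and its approximation algorithms depend on the weights being monotone. We remove this requirement. Say that the weights have *width* at most $\kappa$ if, for every $t>0$, the steps of weight at least $t$ form at most $\kappa$ intervals. For every fixed $\kappa$ and $\epsilon>0$, we give a deterministic polynomial-time algorithm with performance guarantee $1+2e+\epsilon$, where $1+2e<6.44$. The guarantee depends neither on $\kappa$ nor on the range of the weights, although the exponent of the running time depends on $\kappa$ and $\epsilon$. This settles constant-factor approximability for every class of weight sequences closed under deleting entries, repeating entries, and monotone rescaling. Such a class admits a 6.44-approximation if its width is bounded, and otherwise admits no finite guarantee unless P = NP. The factor 6.44 also holds for minimum latency with any fixed number of repairmen having their own depots, speeds, and hard capacities. Finally, we give a constant factor for arbitrarily many salesmen with a common depot, prescribed loads, and nonincreasing, polynomially bounded integer weights.

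**Key words.** time-dependent traveling salesman problem, minimum latency problem, approximation algorithm, vehicle routing

**AMS subject classifications.** 68W25, 90C27, 90C59

## 1. Introduction.

Let $(V,d)$ be a metric space on $n$ nodes, in which distinct nodes may be at distance zero. A *tour* is a bijection $\pi$ from the *positions* $1,\dots,n$ to $V$, and its $i$th *step* goes from $\pi(i)$ to $\pi(i+1)$. Given rational weights $w_1,\dots,w_{n-1}\ge0$, the *time-dependent traveling salesman problem* (TDTSP) is to minimize
$$\sum_{i=1}^{n-1}w_i\,d(\pi(i),\pi(i+1)).$$
We allow some positions to be *pinned*, meaning that the input prescribes their nodes. One pin fixes the start. A second pin, on a copy of the start placed last, closes the tour.

This is the product-cost form of a problem studied by Picard and Queyranne [16]. It models a salesman who makes one trip per period while the price of travel changes. Constant weights give the traveling salesman problem (TSP), and $w_i=n-i$ gives the *minimum latency problem* (MLP). Steps of weight zero cut the tour into independent routes, so the problem also contains routing with several vehicles of prescribed loads.

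Blum et al. [4] obtained the first constant factor for the MLP by concatenating trees of increasing size, and Goemans and Kleinberg [10] refined the method. Archer, Levin, and Williamson [1] showed that the few trees produced by Lagrangian relaxation suffice, which gave a factor of 7.18. Chaudhuri, Godfrey, Rao, and Talwar [6] reached 3.59 by comparing the trees with paths. Concatenating their trees also gives $2e+\epsilon$ for arbitrary nonincreasing weights. Our starting point is the presentation in [1] of the TSP and the MLP as two weight sequences for the TDTSP. We ask which other sequences can be approximated.

Little seems to be known once the weights both rise and fall (see the survey [19]). A TSP algorithm gives a guarantee proportional to the ratio of the largest weight to the smallest [13]. Weights equal to 1 except for isolated zeros ask for a partition into paths of given sizes. Here constant factors follow from Goemans and Williamson [11] for equal sizes, and from Guttmann-Beck and Hassin [12] for a fixed number of paths. Zhao and Xiao [21] recently gave a constant factor for a network design problem in which many roots compete for nodes. In their problem, trees that meet may pool their nodes, which routes cannot do.

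We show that the relevant parameter is the *width* of the weights. This is the maximum, over $t>0$, of the number of maximal intervals in $\{i:w_i\ge t\}$. Monotone and unimodal sequences have width at most 1, and a sequence with $\kappa$ peaks has width at most $\kappa$. A sequence of bounded width may still have arbitrarily many peaks and distinct values.

Our main result (Theorem 5.3) is a $(1+2e+\epsilon)$-approximation algorithm for instances whose width and number of pins are at most any fixed $\kappa$. The number of times that the weights oscillate therefore affects the running time but not the guarantee. We know of no earlier constant factor for general weights of width 2. Together with a standard reduction, the theorem gives a dichotomy for classes of weights closed under deletion, repetition, and monotone rescaling (Theorem 6.2). Table 1 lists these results and two on fleets. We do not improve the guarantee for the MLP itself. The main algorithm is also far from practical, since the exponent of its running time is $2^{\mathrm{poly}(\kappa/\epsilon)}$.

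TABLE 1. *Summary of results. All algorithms are deterministic.*

| Problem | Restriction | Guarantee |
|---|---|---|
| TDTSP | width and number of pins bounded by a constant | $1+2e+\epsilon$ |
| TDTSP | closed class of unbounded width | none, unless P = NP |
| MLP with depots, speeds, and capacities | fixed number of repairmen | $1+2e+\epsilon$ |
| Any number of salesmen with prescribed loads | common depot; nonincreasing, polynomially bounded integer weights | $O(1)$ |

The main idea is to partition the nodes according to which parts of the optimal tour pass near them. Within one cell of this partition, the order of those parts no longer matters. We may then sort them by weight and treat the cell as a monotone instance.

Several of our tools are borrowed. Guessing a net of the optimal solution comes from Arora and Karakostas [2], and choosing a radius whose balls cut little is a form of region growing [15]. Randomly shifted geometric rounding was used for latencies in [10] and for multicast rates by Charikar, Naor, and Schieber [5]. We separate scales by Baker's shifting technique [3]. The closest precedent for that step is Sitters' reduction of latency problems to subproblems with a constant number of segments [20].

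Section 2 explains the approach. Sections 3 and 4 give the algorithm and its analysis for weights that change a bounded number of times within a bounded range. Section 5 extends it to all weights of bounded width. Section 6 proves the dichotomy, section 7 treats fleets, and section 8 lists open questions.

## 2. Intuition and overview.

For a set $H$ of steps, let $\mathrm{len}_H(\pi)$ be their total length in $\pi$. The cost of $\pi$ is
$$\int_0^\infty \mathrm{len}_{\{i:w_i\ge t\}}(\pi)\,dt.$$
The latency algorithms cited above bound this from below by minimizing the integrand separately for each $t$. That bound cannot give a guarantee independent of the width.

To see this, place $h$ customers at each of two sites at distance 1, and start $h+1$ salesmen at the first site. One salesman has weight $h$ and must visit $h$ customers. Each of the others has weight 1 and must visit one. Either the heavy salesman crosses or all the light ones do, so the optimum is $h$. The separate minima integrate to 1, because the heavy salesman stays for $t>1$ and crosses for $t\le1$. Thus different weight levels must agree on where they take their nodes.

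We obtain this agreement by guessing. Suppose that the tour consists of a few *stages*, each of constant weight. We guess a polygonal approximation, or *skeleton*, of each stage. The *signature* of a node is the set of skeletons within a small distance $\rho$ of it, and nodes with the same signature form a *cell*. We also guess how many nodes each stage takes from each cell. The cells then become independent. Within a cell, any stage in the signature can collect any small tree by a detour from its skeleton.

The danger is that the optimal tour changes cells very often, since each change costs us $2\rho$. We show that some $\rho$ in a wide enough range makes this overhead negligible. We then pay a factor 1 for the skeletons and $2e$ for the detours. The 2 comes from doubling trees, and the $e$ from letting light stages retrace the trees of heavy ones.

For general weights of bounded width, we divide the weight scale into blocks separated by large gaps and solve each block separately. The solutions may claim the same nodes. We resolve each conflict in favor of the heavier block, and the gaps make the repairs cheap.

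## 3. The algorithm.

Take the maximal intervals of steps with equal positive weight, and cut them at the pinned positions. We call the resulting intervals *stages*. A stage $J$ has a weight $w_J$, two *end* positions, and possibly some *interior* positions. In this section and the next there are at most $K$ stages, all with weights in $[1,W]$. We regard $K$, $W$, and a rational $\epsilon\in(0,\frac12]$ as constants.

We use the following result of Chaudhuri et al. The version with both ends of the path specified, as used in [7], implies this one by trying every last node.

THEOREM 3.1 (see [6]). *Fix $\epsilon>0$. Given a metric space, a node $o$, and an integer $q$, one can find in polynomial time a tree containing $o$ and at least $q$ other nodes, whose cost is at most $1+\epsilon$ times the length of a shortest path that starts at $o$ and visits $q$ other nodes.*

We first look for a tour of cost zero. We try all choices of nodes for the ends of the stages and fill each stage greedily with nodes at distance zero from its ends. This test is exact, because being at distance zero is an equivalence relation. If it fails, we enumerate all combinations of the following guesses.

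1. A *scale* $\Delta=2^s d(u,v)>0$, with $u,v\in V$ and $s$ an integer in $[0,\log_2 n]$. Set
$$\rho_1=\frac{\epsilon^2\Delta}{6K2^KW},\qquad \rho_0=2^{-\lceil 6K/\epsilon\rceil}\rho_1. \tag{1}$$
2. Distinct nodes for the end positions of the stages, consistent with the pins. A node used neither here nor by a pin is *free*.
3. For each stage $J$, a *skeleton* $S_J$. This is a sequence of at most $2+2\Delta/\rho_0$ nodes leading from the first end node of $J$ to the last. Its intermediate nodes are only waypoints and are not used up.
4. A *radius* $\rho\in[\rho_0,\rho_1]$, equal either to $\rho_0$ or to a distance between two nodes. The *signature* of a free node $v$ is $\{J:d(v,S_J)\le\rho\}$. For a nonempty set $Z$ of stages, the *cell* $V_Z$ consists of the free nodes with signature $Z$.
5. Integers $q_{J,Z}\ge0$, zero unless $J\in Z$, such that $\sum_Zq_{J,Z}$ is the number of interior positions of $J$ and $\sum_Jq_{J,Z}\le|V_Z|$.
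6. A division of the stages, sorted by nonincreasing weight, into consecutive *classes* $1,2,\dots$. Let $\mathcal J_c$ be the set of stages in the first $c$ classes, and let $u_c$ be the largest weight in class $c$.

For each combination we construct a tour as follows. Add an artificial root $o$ to each cell $V_Z$, and define a metric by
$$d_Z(o,v)=\rho,\qquad d_Z(u,v)=\min\{d(u,v),2\rho\}\qquad(u,v\in V_Z).$$
Let $n_{Z,c}=\sum_{J\in\mathcal J_c}q_{J,Z}$, with $n_{Z,0}=0$. For each class $c$, apply Theorem 3.1 in this metric to get a tree $T_{Z,c}$ containing $o$ and at least $n_{Z,c}$ nodes of the cell. Break it up using the next lemma.

LEMMA 3.2. *Given a tree $T\ni o$ in the metric $d_Z$, we can cover its nodes other than $o$ by trees in $(V_Z,d)$, called* pieces, *such that each piece has length at most $2\rho/\epsilon$ and*
$$\sum_{\text{pieces }P}(\mathrm{len}(P)+\rho)\le(1+\epsilon)\,\mathrm{cost}(T).$$

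*Proof.* Root $T$ at $o$. Delete $o$ and every edge of cost at least $\rho$. On the remaining edges, $d$ and $d_Z$ agree. Each component has its own deleted parent edge, so the sum of $\mathrm{len}+\rho$ over the components is at most $\mathrm{cost}(T)$.

Let $R=\rho/\epsilon$. While a component has length at least $R$, take a deepest node $x$ whose subtree has length at least $R$. Each branch at $x$, consisting of a child's subtree and its parent edge, has length less than $2R$. Either one branch has length at least $R$, or adding branches one at a time reaches a total in $[R,2R)$. Split off this branch or these branches as a piece, leaving $x$ in the component as well. This increases the sum by $\rho=\epsilon R$, which is at most $\epsilon$ times the length of the new piece. What finally remains of each component is also a piece. ∎

Next we distribute the nodes of each cell, treating the classes in order. When we reach class $c$, exactly $n_{Z,c-1}$ nodes of $V_Z$ have been taken. We can therefore choose $n_{Z,c}-n_{Z,c-1}$ untaken nodes of the cell from $T_{Z,c}$. Attribute each to one piece containing it, and list them piece by piece. Cut the list into consecutive portions of sizes $q_{J,Z}$, one for each stage $J$ of the class.

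Stage $J$ now walks along its skeleton. For each piece from which it received a node, it makes a detour to the piece, around the doubled piece, and back. The piece lies in a cell whose signature contains $J$, so the detour has length at most $2(\mathrm{len}(P)+\rho)$. Shortcutting the walk gives a path between the end nodes of $J$ through exactly the nodes that $J$ received.

The positions still empty are incident only to steps of weight zero, and we fill them arbitrarily. We output the cheapest tour over all guesses.

## 4. Analyzing the approximation ratio.

Let $\pi^*$ be an optimal tour, of cost $OPT>0$. Let $P_J$ be its path on stage $J$, and let $\ell_J$ be the length of $P_J$. We exhibit good guesses one at a time.

The sum $\sum_J\ell_J$ lies between the length of the longest step in a stage and $n$ times that length. Hence some scale satisfies $\Delta\le\sum_J\ell_J<2\Delta$. Since all stage weights are at least 1, we have $\Delta\le OPT$.

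Take the end nodes from $\pi^*$. To form $S_J$, start at the first node of $P_J$, select a node whenever its distance along $P_J$ from the last selected node exceeds $\rho_0$, and finish with the last node. This skeleton has at most $2+2\Delta/\rho_0$ nodes and length at most $\ell_J$. Every node of $P_J$ is within $\rho_0$ of it. Thus, for any $\rho\ge\rho_0$, each interior node of $P_J$ has $J$ in its signature.

Given $\rho$, let $x_J$ count the steps of $P_J$ that join two interior nodes with different signatures. Define the *padded length*
$$\ell'_J=\ell_J+2\rho(1+x_J).$$

LEMMA 4.1. *Some radius allowed in guess* 4 *satisfies $\sum_Jw_J\ell'_J\le(1+\epsilon)OPT$.*

*Proof.* Let $\Lambda=\ln(\rho_1/\rho_0)$, which is at least $4K/\epsilon$. Draw $\rho$ from $[\rho_0,\rho_1]$ with density $1/(\Lambda\rho)$. Two nodes $u,v$ have different signatures only if $\rho$ lies between $d(u,S_J)$ and $d(v,S_J)$ for some $J$. These are at most $K$ intervals, each of length at most $d(u,v)$. The factor $\rho$ cancels against the density, so
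$$E\big[\rho\cdot\mathbf 1(u,v\text{ have different signatures})\big]\le\frac{K\,d(u,v)}{\Lambda}\le\frac{\epsilon}{4}\,d(u,v).$$
Summing over the steps of $\pi^*$ with their weights, we find a $\rho$ with $2\rho\sum_Jw_Jx_J\le\frac\epsilon2OPT$. By (1), we also have $2\rho\sum_Jw_J\le2\rho_1KW\le\frac\epsilon2OPT$.

Finally, lower $\rho$ to the largest allowed value not exceeding it. This changes no signature and increases no padded length. ∎

Fix this radius, and let $q_{J,Z}$ be the number of interior nodes of $P_J$ in $V_Z$. These numbers are a valid choice for guess 5. The next lemma says that solving the cells separately loses almost nothing.

LEMMA 4.2. *For any division into classes and every class $c$,*
$$\sum_Z\mathrm{cost}(T_{Z,c})\le(1+\epsilon)\sum_{J\in\mathcal J_c}\ell'_J.$$

*Proof.* The interior of $P_J$ splits into at most $1+x_J$ subpaths, each inside one cell. For a cell $V_Z$, start at $o$ and concatenate all its subpaths that come from stages in $\mathcal J_c$. In the metric $d_Z$, reaching each new subpath costs at most $2\rho$. The resulting path visits exactly $n_{Z,c}$ nodes of the cell. Over all cells, these paths have total length at most $\sum_{J\in\mathcal J_c}\ell'_J$. Now apply Theorem 3.1. ∎

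We choose the classes by the usual random shift.

LEMMA 4.3. *Some division into classes satisfies $\sum_cu_c\sum_{J\in\mathcal J_c}\ell'_J\le e\sum_Jw_J\ell'_J$.*

*Proof.* Draw $U$ uniformly from $[0,1)$. Round each $w_J$ up to the nearest number $\hat w_J$ of the form $e^{U+j}$ with $j$ an integer, and group stages with equal rounded weights. The coefficient of $\ell'_J$ on the left is the sum of $u_c$ over the class of $J$ and all lighter classes. This is at most $\hat w_J(1+e^{-1}+e^{-2}+\cdots)=\frac{e}{e-1}\hat w_J$. Since $E[\hat w_J]=(e-1)w_J$, the inequality holds in expectation. ∎

THEOREM 4.4. *For fixed $K$, $W$, and $\epsilon$, the algorithm of section* 3 *runs in polynomial time on instances with at most $K$ stages and positive weights in $[1,W]$. Its performance guarantee is*
$$\alpha=1+\epsilon+2e(1+\epsilon)^3.$$

*Proof.* Consider the guesses above. The skeletons contribute at most $\sum_Jw_J\ell_J=OPT$.

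Next count one detour for each piece, charged at the largest weight in its class. By Lemmas 3.2 and 4.1–4.3, these detours contribute at most
$$\sum_cu_c\cdot2(1+\epsilon)\sum_Z\mathrm{cost}(T_{Z,c})\le2e(1+\epsilon)^3\,OPT.$$

A piece needs a further detour only when the list of nodes is cut inside it. There are at most $K$ cuts in each of the fewer than $2^K$ cells. Each further detour has length at most $2(2\rho/\epsilon+\rho)\le6\rho_1/\epsilon$ and weight at most $W$. By (1), they contribute at most $\epsilon\Delta\le\epsilon\,OPT$ in all.

The ratio $\Delta/\rho_0$ is $W2^{O(K/\epsilon)}$, so the number of guesses is $n^{W2^{O(K/\epsilon)}}$. Each takes polynomial time. ∎

## 5. Arbitrary weights of bounded width.

Now suppose only that the width and the number of pins are at most $\kappa$, where $\kappa\ge1$, and that some weight is positive. Let $g$ be the least integer for which $G=(1+\epsilon)^g$ is at least $96\kappa/\epsilon^3$. Set
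$$B=\lceil G/\epsilon\rceil,\qquad Q=G^B,\qquad N=3\kappa gB.$$
Since $g\le G/\epsilon$ and $3\le B\le2G/\epsilon$, we have
$$1+\kappa+4N\le14\kappa gB\le28\kappa G^2/\epsilon^2\le G^3/2\le Q/2. \tag{2}$$

**5.1. Creating gaps.** Round every positive weight up to a power of $1+\epsilon$. For a shift $s\in\{0,\dots,B-1\}$, call $G^j$ a *threshold* if $j\equiv s\pmod B$. For each threshold $\tau$, raise all weights in $(\tau/G,\tau]$ to $\tau$.

A given weight is raised for at most one shift, and then by a factor less than $G$. So for some shift, the second rounding increases the cost of an optimal tour $\pi^*$ by a factor of at most $1+G/B\le1+\epsilon$. We try every shift and analyze this one. From now on $w$ denotes the rounded weights. They dominate the original weights, and
$$\mathrm{cost}_w(\pi^*)\le(1+\epsilon)^2OPT. \tag{3}$$
Both roundings are nondecreasing maps that fix zero, so the width is still at most $\kappa$.

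Let $\tau_0>\tau_1>\dots>\tau_m$ be consecutive thresholds, where $\tau_0$ exceeds every weight and $\tau_m$ is at most every positive weight. Then $\tau_b=\tau_{b-1}/Q$, and we can take $m$ polynomial in the input size. Put
$$H_b=\{i:w_i\ge\tau_b\},\qquad D_b=H_b\setminus H_{b-1}.$$
We call $D_b$ the $b$th *block*. Its weights lie in $[\tau_b,\tau_{b-1}/G]$, so they take at most $gB$ values.

The steps of weight exactly $t$ are obtained by removing at most $\kappa$ intervals from at most $\kappa$ intervals. After cutting at the pins, they form at most $3\kappa$ stages. Summing a geometric series, we conclude that
$$D_b\text{ has at most }N\text{ stages, and their weights sum to at most }\frac{6\kappa\,\tau_{b-1}}{\epsilon G}. \tag{4}$$

**5.2. Solving the blocks.** For $1\le b\le m$, define new weights
$$w^b_i=\begin{cases}\epsilon\tau_{b-1}&\text{if }i\in H_{b-1},\\ w_i&\text{if }i\in D_b,\\ 0&\text{otherwise.}\end{cases}$$
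The thresholds not exceeding $w_i$ sum to at most $2w_i$. Hence
$$\sum_bw^b_i\le(1+2\epsilon)w_i. \tag{5}$$

Let $A_b$ consist of the first position of each maximal interval of $H_b$. We call these positions *anchors*. Note that $|A_b|\le\kappa$ and $A_0=\emptyset$. The instance with weights $w^b$, the original pins, and further pins at $A_{b-1}\cup A_b$ has at most $N+4\kappa$ stages. Its positive weights are within a factor $Q$ of one another. After scaling, Theorem 4.4 applies to it.

We choose the nodes at the anchors by a shortest path computation. Layer $b$ of the graph, for $0\le b\le m$, has one vertex for each assignment of nodes to $A_b$. We join assignments in layers $b-1$ and $b$ if some tour agrees with both and with the original pins. The length of this arc is the cost of the tour that Theorem 4.4 finds for $w^b$ under all these pins.

A shortest path from layer 0 to layer $m$ gives tours $\pi_1,\dots,\pi_m$ such that $\pi_b$ and $\pi_{b+1}$ agree on $A_b$. Let $C_b$ be the cost of $\pi_b$ under $w^b$, and let $C=\sum_bC_b$. Comparing with the path defined by $\pi^*$ and using (5), we get
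$$C\le\alpha(1+2\epsilon)\,\mathrm{cost}_w(\pi^*). \tag{6}$$

**5.3. Splicing the solutions.** The tours $\pi_b$ may conflict on many nodes. The following lemma repairs all conflicts between two tours at a price that does not depend on their number.

LEMMA 5.1. *Let $\sigma$ and $\pi$ be tours, and let $I$ be a set of positions. Let $\Gamma$ be a graph on $V$ of total length $\lambda$, in which $\sigma(p)$ and $\pi(p)$ lie in the same component for every $p\in I$. Let $\mathcal S$ be a set of stages with no interior position in $I$. Then we can find in polynomial time a tour $\sigma'$ such that*

1. *$\sigma'(p)=\sigma(p)$ for $p\in I$;*
2. *$d(\sigma'(p),\pi(p))\le\lambda$ whenever $p$ is not interior to a stage of $\mathcal S$;*
3. *$\mathrm{len}_J(\sigma')\le\mathrm{len}_J(\pi)+4\lambda$ for $J\in\mathcal S$.*

*Proof.* The map $\pi(p)\mapsto\sigma(p)$, for $p\in I$, is injective and keeps each node in its component of $\Gamma$. Extend it to a permutation $\phi$ of $V$ that preserves every component. The tour $\phi\circ\pi$ has properties 1 and 2. We reorder its nodes within the interior of each stage of $\mathcal S$, which preserves both.

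Let $J\in\mathcal S$ run from position $p$ to position $p'$. Walk from $\phi(\pi(p))$ to $\pi(p)$, then along $\pi$ to $\pi(p')$, and then to $\phi(\pi(p'))$. The first and last moves each have length at most $\lambda$. The first time the middle part meets a component of $\Gamma$, insert a traversal of a doubled spanning tree of that component. These insertions add at most $2\lambda$. The walk now visits $\phi(\pi(i))$ for all $p\le i\le p'$. Shortcutting it to these nodes gives property 3. ∎

Let $I_b$ consist of the original pinned positions and the positions incident to steps of $H_b$. Set $\sigma_1=\pi_1$ and $\lambda_0=0$. For $b=1,\dots,m-1$, let $\Gamma_b$ consist of

- the edges traversed by $\sigma_b$ on the steps of $H_b$,
- the edges traversed by $\pi_{b+1}$ on those steps, and
- an edge from $\sigma_b(p)$ to $\pi_{b+1}(p)$ for each $p\in A_b$.

Let $\lambda_b$ be its length. Obtain $\sigma_{b+1}$ by applying Lemma 5.1 to $\sigma_b$, $\pi_{b+1}$, $I_b$, $\Gamma_b$, and the stages of $D_{b+1}$.

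The hypotheses of the lemma hold. If $p$ lies on an interval of $H_b$, then $\sigma_b(p)$ and $\pi_{b+1}(p)$ are connected through the edge at the anchor of that interval. If $p$ is an original pin, the two nodes coincide by induction. An interior position of a stage of $D_{b+1}$ is of neither kind.

LEMMA 5.2. $\sum_{b=1}^{m-1}\tau_b\lambda_b\le4C/\epsilon$.

*Proof.* We bound the three parts of $\Gamma_b$. On $H_{b-1}$, the tour $\sigma_b$ has length at most $\lambda_{b-1}$, since either $b=1$ and this set is empty, or $\sigma_b$ agrees there with $\sigma_{b-1}$. On $D_b$, it has length at most $C_b/\tau_b+4N\lambda_{b-1}$, by property 3 and (4).

The tour $\pi_{b+1}$ has length at most $C_{b+1}/(\epsilon\tau_b)$ on $H_b$, by the definition of $w^{b+1}$.

An anchor $p\in A_b$ is not interior to a stage of $D_b$, and $\pi_{b+1}(p)=\pi_b(p)$. By property 2, its edge has length at most $\lambda_{b-1}$.

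Adding these bounds and using (2), we obtain
$$\tau_b\lambda_b\le(1+\kappa+4N)\tau_b\lambda_{b-1}+C_b+\frac{C_{b+1}}\epsilon\le\frac12\tau_{b-1}\lambda_{b-1}+C_b+\frac{C_{b+1}}\epsilon.$$
Summing over $b$ gives $\sum_b\tau_b\lambda_b\le2(1+1/\epsilon)C\le4C/\epsilon$. ∎

We can now prove the main result.

THEOREM 5.3. *For every fixed $\kappa$ and $\epsilon>0$, there is a deterministic polynomial-time $(1+2e+\epsilon)$-approximation algorithm for metric TDTSP instances of width at most $\kappa$ with at most $\kappa$ pins.*

*Proof.* We output $\sigma_m$, which respects the pins. The sets $I_b$ are increasing, so $\sigma_m$ agrees with $\sigma_b$ on the steps of $D_b$. Property 3, (4), and Lemma 5.2 give
$$\mathrm{cost}_w(\sigma_m)\le C+\sum_{b=1}^{m-1}4\lambda_b\cdot\frac{6\kappa\tau_b}{\epsilon G}\le C+\frac{96\kappa}{\epsilon^2G}\,C\le(1+\epsilon)C.$$
By (3) and (6), this is at most $(1+\epsilon)^3(1+2\epsilon)\,\alpha\,OPT=(1+2e+O(\epsilon))OPT$. The hidden constant is absolute, so rescaling $\epsilon$ gives the stated guarantee.

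We call the algorithm of Theorem 4.4 at most $Bmn^{2\kappa}$ times, with $K=\mathrm{poly}(\kappa/\epsilon)$ and $W=2^{\mathrm{poly}(\kappa/\epsilon)}$. ∎

## 6. A dichotomy.

Suppose that a class of weight sequences is specified only by the pattern in which they rise and fall, with durations and magnitudes left free. Then width alone decides whether the class can be approximated.

DEFINITION 6.1. *A class of finite sequences of nonnegative rationals is* closed *if it is preserved by deleting an entry, by repeating an entry in place, and by applying a nondecreasing map of the nonnegative rationals into themselves to all entries.*

For example, the sequences with at most $\kappa$ monotone pieces form a closed class, as do those of width at most $\kappa$. The negative half of the next theorem is the familiar packing reduction for metric assignment and partition problems [18, 12].

THEOREM 6.2. *Let $\mathcal W$ be a closed class, and consider the metric TDTSP with weights from $\mathcal W$ and with at most the start pinned. If the width is bounded on $\mathcal W$, there is a* 6.44*-approximation algorithm. Otherwise, no polynomial-time algorithm has a finite performance guarantee unless* P = NP.

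*Proof.* The first statement follows from Theorem 5.3, since $1+2e<6.44$.

Suppose that the width is unbounded. Take a sequence with at least $h$ maximal intervals of weight at least $t$. Map weights of at least $t$ to 1 and all others to 0. By deleting and repeating entries, we see that $\mathcal W$ contains every sequence of $h$ nonempty runs of ones separated by single zeros. This holds for every $h$.

We reduce from 3-PARTITION, which is strongly NP-hard [8]. We are given integers $a_1,\dots,a_{3m}$, strictly between $T/4$ and $T/2$, and must divide them into $m$ groups of sum $T$. We may assume that their total is $mT$ and, after doubling, that each is at least 2. Create $m$ clusters of $T$ nodes, with distance 0 inside a cluster and 1 between clusters. Use runs of $a_1-1,\dots,a_{3m}-1$ ones, separated by single zeros.

A tour has cost zero exactly when the $a_j$ positions of each run are filled from one cluster. Such a tour exists if and only if the required division exists. By symmetry, pinning the start makes no difference. An algorithm with any finite guarantee would decide whether the optimum is zero. ∎

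The hardness does not depend on zeros. If we replace the zero weights and the zero distances between distinct nodes by $\delta<1$, the two cases have optimum at most $n\delta$ and at least 1.

## 7. Several salesmen.

**7.1. A fixed number of repairmen.** Suppose that each of $m$ repairmen has a depot, a speed, and a capacity bounding the number of customers that he may serve. We wish to minimize the sum of the customers' waiting times. Post and Swamy [17] give a factor of 8.497 for any number of repairmen with equal speeds and no capacities. For a fixed number, we can allow both features.

COROLLARY 7.1. *For every fixed $m$ and $\epsilon>0$, the minimum latency problem with $m$ repairmen having arbitrary depots, speeds, and hard capacities admits a $(1+2e+\epsilon)$-approximation algorithm.*

*Proof.* Enumerate the numbers $n_1,\dots,n_m$ of customers served, subject to the capacities. For repairman $a$, of speed $s_a$, create a position pinned to a new copy of his depot, followed by steps of weights $n_a/s_a,(n_a-1)/s_a,\dots,1/s_a$. Join these $m$ sequences by steps of weight zero. Tours correspond to solutions with the chosen loads, and their cost is the total latency. The instance has width at most $m$ and has $m$ pins, so Theorem 5.3 applies. ∎

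**7.2. Any number of salesmen at one depot.** Unbounded width can be handled when all routes are nonincreasing and start at the same place. Suppose that each salesman starts at a root $r$, must visit a prescribed number of customers, and has his own nonincreasing weights. Each of the $n$ customers must be visited once. With unit weights, this is the problem of embedding a spider, studied by Hassin, Levin, and Sviridenko [14].

Here the cells are the *rings* $V_j=\{v:2^{j-1}<d(r,v)\le2^j\}$, for integers $j$. The next two lemmas show that rings can be treated separately and that each can be cut into *bins* in advance. Customers at distance zero from $r$ form one further ring and bin. We always allow its use, at no cost, and omit it below.

LEMMA 7.2. *Let $P$ be a path starting at $r$, and let $P_j$ be its shortcut to $r$ and its nodes in $V_j$. Then $\sum_j\mathrm{len}(P_j)\le12\,\mathrm{len}(P)$.*

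*Proof.* Interpolate $d(r,\cdot)$ linearly along $P$ to get a 1-Lipschitz function $f$ of arc length. Let $\mu_j$ be the length of the part of $P$ on which $2^{j-2}<f\le2^{j+1}$. Then $\sum_j\mu_j\le3\,\mathrm{len}(P)$.

Let $u,v$ be consecutive customers of $P_j$. If $f$ stays in this range between them, that stretch contributes at least $d(u,v)$ to $\mu_j$. If $f$ leaves the range and returns, the stretch contributes at least $2^{j-1}\ge d(u,v)/4$. The stretch from $r$ to the first customer $v$ contributes at least $2^{j-2}\ge d(r,v)/4$. Hence $\mathrm{len}(P_j)\le4\mu_j$. ∎

LEMMA 7.3. *In polynomial time we can partition $V_j$ into an ordered list of bins, each lying on a closed walk through $r$ of length at most $2^{j+2}$, with the following property. If a tree of cost $\lambda$ spans $r$ and $q\ge1$ nodes of $V_j$, and no other nodes, then some prefix of at most $8\lambda/2^j$ bins holds at least $q$ nodes.*

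*Proof.* Garg's algorithm [9] finds a rooted tree on any given number of nodes, of at most twice the minimum cost. Run it on $V_j\cup\{r\}$ for every size. In round $s=0,\dots,\lceil\log_2n\rceil$, take the largest of these trees with cost at most $2^{s+j+1}$. It is at least as large as any rooted tree of cost at most $2^{s+j}$. In particular, the last round covers $V_j$.

Double and shortcut the tree, and cut the result into at most $2^{s+1}$ paths of length at most $2^{j+1}$. Joining the ends of each path to $r$ gives a closed walk of length at most $2^{j+2}$. The customers of each path that are not in earlier bins, if any, form a new bin.

For the last property we may assume that $\lambda\le n2^j$, since the star is that cheap. Take the least $s\ge0$ with $2^{s+j}\ge\lambda$. As $\lambda>2^{j-1}$, we have $2^s\le2\lambda/2^j$. Rounds 0 through $s$ create fewer than $2^{s+2}\le8\lambda/2^j$ bins, and these hold at least $q$ nodes. ∎

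THEOREM 7.4. *Consider any number of salesmen with a common depot, prescribed loads, and nonincreasing integer weights in $[0,W]$. There is a deterministic algorithm with an absolute constant performance guarantee whose running time is polynomial in the input size and $W$.*

*Proof.* Say that a step, and the position that it enters, has *level* $i$ if its weight lies in $(2^{i-1},2^i]$. There are $h=\lceil\log_2W\rceil+1$ levels. A *job* $J$ is the set of positions of one salesman at one level, if nonempty, and $q_J$ is its size.

In an optimal solution, the steps of level at least $i$ form paths from $r$. Let $L_i$ be their total length, and let $L_{ij}$ be the total length of their shortcuts to $V_j$. By a geometric sum and Lemma 7.2,
$$\sum_i2^iL_i\le4\,OPT,\qquad\sum_jL_{ij}\le12L_i. \tag{7}$$

*Guessing.* Guess $T\in[OPT,2\,OPT]$ and nonnegative integers $m_i$ with $\sum_im_i\le9h$. There are polynomially many choices for $T$, and $2^{O(h)}$ for the $m_i$. Call a pair $(i,j)$ *permitted* if $2^{i+j}\le m_iT/h$. Then
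$$\sum_{(i,j)\text{ permitted}}2^{i+j}\le18T\le36\,OPT. \tag{8}$$
If the optimum fills a position of level $i$ from $V_j$, then $2^j<2L_i$. All such pairs are permitted by the choice $m_i=\lceil2^{i+1}L_ih/T\rceil$, which is valid by (7). (If $OPT=0$, there are no such pairs.)

*A flow problem.* Compute a minimum-cost integral flow in which each job $J$ of level $i$ sends $q_J$ units, through permitted pairs $(i,j)$, to bins of $V_j$. A bin $X$ has capacity $|X|$. A unit costs $2^{i+j}/q_J$ on entering $(i,j)$ from $J$, and $2^{i+j}/|X|$ on leaving for $X$. Write the total cost as
$$\sum_{i,j}2^{i+j}(a_{ij}+b_{ij}),$$
where $a_{ij}$ and $b_{ij}$ are the fractional numbers of jobs and bins that use $(i,j)$.

To bound the minimum, let each job send to each ring the number of customers that it takes there in the optimum. A salesman has at most one job per level, so $\sum_j2^ja_{ij}\le2L_i$. Fill the bins of each ring in order, highest level first. Lemma 7.3 gives $2^jb_{ij}\le8L_{ij}$. By (7), this flow costs at most $98\sum_i2^iL_i\le392\,OPT$.

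*Rounding.* Keep the amount that the minimum-cost flow sends through each pair, and reroute as follows. At each level, list the jobs by decreasing size and hand their units to the rings in decreasing order of $j$. In each ring, list the bins by decreasing size and hand their nodes to the levels in decreasing order of $i$. By the rearrangement inequality, the cost does not increase.

Each pair $(i,j)$ now receives a consecutive portion of both lists. With the new values of $a_{ij}$ and $b_{ij}$, it meets at most $a_{ij}+2$ jobs and $b_{ij}+2$ bins. Matching the two portions in order creates at most $a_{ij}+b_{ij}+4$ incidences between jobs and bins.

Each job traverses the closed walks of its bins. Each salesman performs his jobs in order and shortcuts to his assigned customers. Positions of weight zero receive the remaining customers. A step of level $i$ shortcuts only walks belonging to jobs of level at least $i$. By (8), the total cost is therefore at most
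$$\sum_{(i,j)\text{ permitted}}2^{i+j+2}(a_{ij}+b_{ij}+4)\le4(392+144)\,OPT.\qquad∎$$

We have made no attempt to optimize this last constant.

## 8. Concluding remarks.

For fixed width, passing from monotone to general weights adds only 1 to the factor $2e$ given by concatenation. The extra term pays for the skeletons. It might be removed by using the trees themselves to advance along a stage. To improve the factor $e$, one would have to keep light stages from paying again for the trees of heavy ones, which is the obstacle to better concatenation discussed in [1].

Our running time leaves much room for improvement. Theorem 6.2 rules out time polynomial in both $n$ and $\kappa$ unless P = NP, but an absolute constant factor in time $f(\kappa)\,n^{O(1)}$ remains possible.

Two natural cases of unbounded width remain open. The first is periodic weights, which do not form a closed class. The second is arbitrarily many salesmen with nonincreasing weights, prescribed loads, and separate depots.
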